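# Consistency of Online Coordinate Descent for the Lasso: Looking Back From the Largest Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online coordinate descent (OCD) estimates a sparse signal by soft-thresholding one entry per observation. Angelosante, Bazerque, and Giannakis proved its strong consistency through a five-stage stability analysis of a time-varying linear system. This paper proves their theorem under the same assumptions, using one convergent subsequence and the expansion of one square. The argument looks back from a time at which the error is asymptotically largest to a single earlier update. It needs no Gauss–Seidel theorem, contraction estimate, or separate proof of boundedness. It also applies to every schedule that visits each coordinate infinitely often, and yields consistency of the norm-weighted, full-sweep, and selective variants of OCD.**

***Index Terms*—Coordinate descent, Lasso, recursive estimation, strong consistency.**

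## I. Introduction

STREAMING data leave little time for solving a convex program whenever a sample arrives. For sparse linear regression, Angelosante, Bazerque, and Giannakis [3] proposed minimizing the current time-weighted Lasso (TWL) cost over just one coordinate per sample. Their main theorem [3, Prop. 4] states that this online coordinate descent (OCD) converges almost surely to a time-invariant true signal. The difficulty is that the cost changes at every step, so the error need not decrease and is not evidently bounded.

The proof in [3] turns each cycle of updates into a perturbed Gauss–Seidel recursion. It combines the classical spectral radius bound with the Bellman–Gronwall lemma to obtain exponential stability. It then proves boundedness, proves convergence, and identifies the limit. The result is invoked for polynomial regression in [5]. A parallel algorithm is proved consistent in [11], with independent data, a monotone penalty, and a reset step that keeps the iterates bounded. Regret bounds for online coordinate gradient steps appear in [6].

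The present proof is closest in spirit to the theory of relaxations and projections applied in arbitrary order [2], [4], [9]. It borrows a familiar device of that theory: classify the equations according to whether a cluster point satisfies them, and examine a time when an unsatisfied one is used. Classically one looks *forward* to such a time, relying on an error that never increases. The point here is to look *backward* from a peak of the error, where the choice of the peak replaces monotonicity. A standard rescaling lets the same argument handle unbounded errors. Related boundedness theorems for inconsistent systems are proved in [1] and, by induction on the dimension, in [7]; perturbed versions are studied in [10]. None of these results is used below.

Section II states the problem. Section III reduces it to a deterministic lemma, which is proved in Appendix A. Section IV, which the main proof does not need, treats the other solvers of [3], and Section V concludes.

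*Notation.* Vectors and matrices are boldface. Their entries are written $x(p)$, $R(p,q)$, and $[\mathbf{Rx}](p)$. The support of a vector is the set of indices of its nonzero entries, and $[\alpha]_+:=\max(\alpha,0)$.

## II. Preliminaries and Problem Statement

A fixed vector $\mathbf{x}_o\in\mathbb{R}^P$ is observed through

$$y_n=\mathbf{h}_n^T\mathbf{x}_o+v_n,\qquad n=1,2,\ldots \tag{1}$$

where the noise $v_n$ has mean zero and is uncorrelated with $\mathbf{h}_n$. With the infinite window, called (w1) in [3], set

$$\mathbf{R}_N:=\sum_{n=1}^N\mathbf{h}_n\mathbf{h}_n^T,\qquad \mathbf{r}_N:=\sum_{n=1}^N y_n\mathbf{h}_n,\qquad \mathbf{s}_N:=\sum_{n=1}^N v_n\mathbf{h}_n$$

so that $\mathbf{r}_N=\mathbf{R}_N\mathbf{x}_o+\mathbf{s}_N$. The ergodicity conditions of [3] are that, with probability (w.p.) 1,

**(r1)** $\mathbf{R}_N/N\to\mathbf{R}_\infty$, a positive definite matrix;

**(r2)** $\mathbf{s}_N/N\to\mathbf{0}$.

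The limit in (r2) is the noise–regressor cross-covariance, which is zero under (1), as noted in [3, Sec. III-A].

For $\lambda_N\ge0$, the TWL cost is

$$J_N(\mathbf{x}):=\tfrac12\mathbf{x}^T\mathbf{R}_N\mathbf{x}-\mathbf{x}^T\mathbf{r}_N+\lambda_N\|\mathbf{x}\|_1. \tag{2}$$

At time $N$, OCD obtains $\hat{\mathbf{x}}_N$ from $\hat{\mathbf{x}}_{N-1}$ by minimizing $J_N$ over the single entry $p=p_N$. This gives the soft-thresholding rule

$$R_N(p,p)\,\hat x_N(p)=\operatorname{sgn}(r_{N,p})\,\big[|r_{N,p}|-\lambda_N\big]_+ \tag{3}$$

where $r_{N,p}:=r_N(p)-\sum_{q\ne p}R_N(p,q)\hat x_{N-1}(q)$. By (r1), the diagonal of $\mathbf{R}_N$ is eventually positive. Any convention may be adopted for the finitely many earlier steps.

The algorithm in [3] starts from $\hat{\mathbf{x}}_0=\mathbf{0}$ and uses the cyclic schedule $p_N\equiv N \pmod P$. The task is to prove that $\hat{\mathbf{x}}_N\to\mathbf{x}_o$ w.p. 1 whenever $\lambda_N/N\to0$.

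## III. Strong Consistency of OCD

### A. Residual After One Update

Let $\lambda_N/N\to0$, and fix a realization for which (r1) and (r2) hold. Write

$$\mathbf{e}_N:=\hat{\mathbf{x}}_N-\mathbf{x}_o,\qquad \mathbf{A}_N:=\mathbf{R}_N/N,\qquad \mathbf{A}:=\mathbf{R}_\infty .$$

Soft thresholding moves its argument by at most $\lambda_N$. Hence, for $p=p_N$, (3) gives

$$\big|[\mathbf{R}_N\hat{\mathbf{x}}_N-\mathbf{r}_N](p)\big|=\big|R_N(p,p)\hat x_N(p)-r_{N,p}\big|\le\lambda_N .$$

Since $\mathbf{R}_N\hat{\mathbf{x}}_N-\mathbf{r}_N=\mathbf{R}_N\mathbf{e}_N-\mathbf{s}_N$, it follows that

$$\big|[\mathbf{A}_N\mathbf{e}_N](p_N)\big|\le\frac{\lambda_N+\|\mathbf{s}_N\|_\infty}{N}\to0. \tag{4}$$

### B. From the Residual to the Error

Although (4) controls only one entry of the residual at a time, this is enough. The next lemma is proved from first principles in Appendix A.

**Lemma 1.** *Let $\mathbf{A}_N\to\mathbf{A}$ be $P\times P$ matrices, with $\mathbf{A}$ symmetric positive definite. Suppose that vectors $\mathbf{e}_N\in\mathbb{R}^P$ and indices $p_N\in\{1,\ldots,P\}$ satisfy*

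*(c1) $\mathbf{e}_N$ and $\mathbf{e}_{N-1}$ differ at most in entry $p_N$;*

*(c2) $[\mathbf{A}_N\mathbf{e}_N](p_N)\to0$;*

*(c3) every index occurs infinitely often in $\{p_N\}$.*

*Then $\mathbf{e}_N\to\mathbf{0}$.*

OCD satisfies (c1) by construction and (c2) by (4). The main result follows.

**Proposition 1.** *Under (1), (r1), and (r2), let $\lambda_N/N\to0$. For any initial vector and any schedule that visits each coordinate infinitely often, the OCD iterates satisfy $\hat{\mathbf{x}}_N\to\mathbf{x}_o$ w.p. 1.*

The cyclic schedule gives exactly [3, Prop. 4]. More generally, the schedule may depend on the data, and the gaps between visits to a coordinate may be unbounded.

**Remark 1.** The proof in [3] can also be shortened by choosing a norm in which the limiting Gauss–Seidel sweep contracts, and then using the standard theory of approximate contractions [8]. That route must still assemble $P$ updates with different data into a matrix recursion, prove or cite the contraction property, and solve a perturbed recursive inequality. Appendix A needs none of these steps. In exchange, it provides no rate of convergence.

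## IV. Other Online Solvers

The variants below were introduced in [3], where the convergence proof is written out only for OCD with the TWL cost. The assumptions and notation of Section III-A remain in force.

### A. Norm Weights and Full Sweeps

The time- and norm-weighted Lasso (TNWL) multiplies each term $|x(p)|$ of the penalty in (2) by a data-dependent weight in $[0,1]$. This can only lower the threshold in (3), so (4) still holds.

Online cyclic coordinate descent (OCCD) updates all $P$ entries in turn for each datum. Each update is understood to use the latest values of the other entries. Lemma 1 then applies after numbering the individual updates consecutively and repeating each $\mathbf{A}_N$ a total of $P$ times.

### B. Selective Updates

Online selective coordinate descent (OSCD) picks the coordinate with the smallest forward or backward directional derivative of the cost at $\hat{\mathbf{x}}_{N-1}$. Let $\mathbf{g}_N:=\mathbf{R}_N\hat{\mathbf{x}}_{N-1}-\mathbf{r}_N$. With or without weights, the smaller of the two derivatives for coordinate $p$ is within $\lambda_N$ of $-|g_N(p)|$. Therefore

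$$\|\mathbf{g}_N\|_\infty\le|g_N(p_N)|+2\lambda_N. \tag{5}$$

Here (c3) may fail, so let $\mathcal{I}$ be the nonempty set of indices selected infinitely often. Eventually $p_N\in\mathcal{I}$, and the entries of $\mathbf{e}_N$ outside $\mathcal{I}$ are frozen. Let $\mathbf{e}_*$ have these frozen entries and satisfy $[\mathbf{A}\mathbf{e}_*](p)=0$ for all $p\in\mathcal{I}$. It exists because the principal submatrix of $\mathbf{A}$ on $\mathcal{I}$ is positive definite.

For large $N$, the vector $\mathbf{e}_N-\mathbf{e}_*$ vanishes outside $\mathcal{I}$, and (4) gives $[\mathbf{A}_N(\mathbf{e}_N-\mathbf{e}_*)](p_N)\to0$. Lemma 1, applied to the entries in $\mathcal{I}$, shows that $\mathbf{e}_N\to\mathbf{e}_*$. Hence

$$\mathbf{g}_N/N=\mathbf{A}_N\mathbf{e}_{N-1}-\mathbf{s}_N/N\to\mathbf{A}\mathbf{e}_*$$

and in particular $g_N(p_N)/N\to0$. Dividing (5) by $N$ now yields $\mathbf{A}\mathbf{e}_*=\mathbf{0}$, so $\mathbf{e}_*=\mathbf{0}$. Together with Section IV-A, this establishes the next statement.

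**Proposition 2.** *Under (1), (r1), and (r2), let $\lambda_N/N\to0$. Then OCD, OCCD, and OSCD converge to $\mathbf{x}_o$ w.p. 1, for both the TWL and TNWL costs.*

## V. Concluding Summary

Strong consistency of OCD rests on three facts: each step changes one entry, that entry's normal equation holds up to a vanishing error, and every entry is revisited. Comparing a peak of the error with one earlier iterate turns these facts into convergence. The comparison replaces the stability analysis of [3] and removes the need for a cyclic order.

## Appendix A
## Proof of Lemma 1

Write $\|\mathbf{x}\|^2:=\mathbf{x}^T\mathbf{A}\mathbf{x}$. Suppose, for a contradiction, that $L:=\limsup_N\|\mathbf{e}_N\|\in(0,\infty]$.

### A. Choosing the Peaks

Choose times $N_k\to\infty$ with $0<c_k:=\|\mathbf{e}_{N_k}\|\to L$. If $L=\infty$, take them to be record times, so that $c_k=\max_{n\le N_k}\|\mathbf{e}_n\|$. After passing to a subsequence,

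$$\mathbf{e}_{N_k}/c_k\to\mathbf{z},\qquad\|\mathbf{z}\|=1 .$$

Let $\mathcal{S}$ be the support of $\mathbf{Az}$. It is nonempty because $\mathbf{z}^T\mathbf{Az}=1$.

### B. Looking Back

Let $M_k$ be the last time $n\le N_k$ with $p_n\in\mathcal{S}$. By (c3), $M_k$ exists for large $k$, and $M_k\to\infty$. Put $\mathbf{w}_k:=\mathbf{e}_{M_k}/c_k$. Then $\limsup_k\|\mathbf{w}_k\|\le1$, by the definition of $L$ if $L<\infty$, and by the record property otherwise.

By (c1), $\mathbf{e}_{M_k}$ and $\mathbf{e}_{N_k}$ agree on $\mathcal{S}$, and $\mathbf{Az}$ vanishes elsewhere. Thus $\mathbf{w}_k^T\mathbf{Az}=\mathbf{e}_{N_k}^T\mathbf{Az}/c_k\to1$, and

$$\limsup_k\|\mathbf{w}_k-\mathbf{z}\|^2=\limsup_k\big(\|\mathbf{w}_k\|^2-2\,\mathbf{w}_k^T\mathbf{Az}+1\big)\le0 .$$

Hence $\mathbf{w}_k\to\mathbf{z}$, and so $\mathbf{A}_{M_k}\mathbf{w}_k\to\mathbf{Az}$. Since $c_k$ is bounded away from zero, (c2) gives

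$$[\mathbf{Az}](p_{M_k})=\frac{[\mathbf{A}_{M_k}\mathbf{e}_{M_k}](p_{M_k})}{c_k}+o(1)\to0 .$$

But $p_{M_k}\in\mathcal{S}$, so the left-hand side is always one of the finitely many nonzero entries of $\mathbf{Az}$. This contradiction proves that $L=0$. ∎

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[2] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 26, pp. 239–244, 1965.

[3] D. Angelosante, J. A. Bazerque, and G. B. Giannakis, "Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm," *IEEE Trans. Signal Process.*, vol. 58, no. 7, pp. 3436–3447, 2010.

[4] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numer. Math.*, vol. 62, pp. 305–319, 1992.

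[5] V. Kekatos and G. B. Giannakis, "Sparse Volterra and polynomial regression models: Recoverability and estimation," arXiv:1103.0769, 2011.

[6] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017, 2022.

[7] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic, 1970.

[9] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. Appl.*, vol. 14, pp. 140–163, 1954.

[10] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging," arXiv:2607.25797, 2026.

[11] Y. Yang, M. Zhang, M. Pesavento, and D. P. Palomar, "An online parallel and distributed algorithm for recursive estimation of sparse signals," arXiv:1503.03773, 2015.
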